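# Adaptive Discovery of Unknown Subspaces in Noise: Feedback Takes the Logarithm of the Detection Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—Feedback is known to permit the detection of exponentially weaker sparse signals, by steering sensing energy toward the signal subspace. We show that this gain does not require the subspace to be spanned by coordinate axes, and we determine its limit. For subspaces of $\mathbb R^n$ of any dimension and any support size, the critical signal-to-noise ratio under adaptive sensing is the logarithm of the non-adaptive one, up to an additive $O(\log\log n)$. Matching bounds hold for every number of feedback rounds. For unrestricted subspaces of dimension between $(\log n)^4$ and $o(\sqrt n)$ we find the exact asymptotic minimax risk over all adaptive designs. We also find the exact energy needed to focus on the subspace. A linear feedback loop attains all of these limits.**

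## I. Introduction

An array of $n$ elements emits a pattern $\phi\in\mathbb R^n$ and listens for an echo. A target, if there is one, returns only the part of the pattern that lies in an unknown $d$-dimensional subspace. The array records $Y=\mu P\phi+Z$, where $P$ projects onto that subspace and $Z$ is standard Gaussian noise. With total transmit energy $n$, how small can $\mu$ be if the target is to be detected?

Consider first a single random pattern of energy $n$. The correlation $\langle\phi,Y\rangle/\sqrt n$ has mean $\mu d/\sqrt n$, so it is of little use when $d\ll\sqrt n$. The energy $\|Y\|^2$ does better, but still requires $\mu^2\gg\sqrt n/d$. In both cases only a fraction $d/n$ of the transmitted energy reaches the target.

Haupt, Castro and Nowak [1] used feedback to raise this fraction when the subspace is spanned by coordinate axes. Uniform sensing then needs $\mu^2$ of order $\log n$, and their procedure needs little more than $\log\log n$. Their method discards coordinates, so it depends on the special basis, and it comes with no converse. This leaves two questions. Is the passage from a threshold to its logarithm a general property of feedback? Can any design do better?

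We answer both for subspaces of dimension $d$ supported on $s$ coordinates, a family that runs from the signals of [1] ($s=d$) to arbitrary subspaces ($s=n$). Up to logarithmic factors, $k$ rounds of sensing replace the signal-to-noise ratio $\mu^2$ by $(1+\mu^2/k)^k$, and no design achieves more. Unlimited feedback therefore replaces it by $e^{\mu^2}$. Since the non-adaptive threshold can be a power of $n$, the saving in energy can be polynomial. For arbitrary subspaces the law holds with exact constants.

Section II sets out the model and Section III reviews earlier work. The sensing procedure is given in Section IV and the theorems in Section V. Section VI discusses what remains open, and the Appendix contains the proofs.

## II. Signal and Observation Models

For $1\le d\le s\le n$, let $\mathcal P(d,s)$ be the set of rank-$d$ orthogonal projectors on $\mathbb R^n$ with at most $s$ nonzero rows. Each look has the form

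$$Y^{(j)}=\mu P\phi^{(j)}+Z^{(j)},\qquad Z^{(j)}\overset{iid}{\sim}\mathcal N(0,I),\tag{1}$$

and on every sample path the sensing vectors must satisfy

$$\sum_j\|\phi^{(j)}\|^2\le n.\tag{2}$$

When $s=d$ the matrix $P$ is diagonal, and (1) is the entrywise model of [1]. Sensing vectors here may have negative entries, which makes no difference in that case.

A *$k$-round design* takes finitely many looks in each of $k$ rounds. The number of looks in a round, and their directions and energies, may depend on all earlier rounds and on auxiliary randomness. Thus $k=1$ covers every non-adaptive design, uniform or not.

We test $H_0:P=0$ against $H_1:P\in\mathcal P(d,s)$. Let $R_k$ be the infimum, over $k$-round designs and tests, of the false alarm probability plus the largest miss probability. Put $R_\infty=\inf_kR_k$. Unless stated otherwise all parameters may depend on $n$, and limits are taken as $n\to\infty$.

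## III. Previously Known Detection Thresholds

For diagonal $P$ with $d=n^{1-\beta}$ and $\beta\in(1/2,1)$, uniform sensing has a sharp boundary on the scale $\mu=\sqrt{2r\log n}$ [2], [3]. In [1], $k$ refinement steps divide the required $r$ by $2^k/(k+1)$, and a growing number of steps detects $\mu^2$ of order $(\log\log n)^{1+\delta}$. Distilled sensing [4] lowered this to a constant. Castro [5] showed that $\mu^2\gtrsim1/d$ is necessary, and nearly sufficient when $d$ is known. His divergence argument extends to (1), but gives only the same bound $1/d$.

The closest results for non-diagonal signals count queries. Simchowitz, El Alaoui and Recht [6], [7] proved that order $\log n$ matrix-vector products are needed to detect or estimate a dense spike of constant strength in a Wigner matrix. Kacham and Woodruff [8] proved lower bounds on the number of rounds for low-rank recovery from general linear measurements. These bounds fix the noise level per query and leave a constant factor in the count undetermined. Under (2) there may be arbitrarily many looks, with adaptively chosen energies, and a constant factor in $\mu^2$ changes $e^{\mu^2}$ by a power of $n$.

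Our converses build on the idea that information already collected limits how informative the next measurement can be. It is used by Price and Woodruff [9] and in [6]–[8], and leads to differential inequalities in [10]. Truncating the likelihood ratio is also an established device [2], [6]. The new ingredients are a form of this recursion that loses no constant (Lemma 7.3), and a proof that a sparse support stays hidden from every adaptive design (Lemma 7.4).

## IV. Adaptive Resampling by Linear Feedback

The procedure stores one vector, transmits a multiple of it, and mixes the echo back in. It is a damped noisy power iteration [11], related to iterative time reversal [12] and ping-pong beam alignment [13].

**Algorithm 1: Linear feedback resampling.**

**Input:** Gains $g_1,\dots,g_k$; weights with $c_j^2+a_j^2=1$; a seed $\xi\in\mathbb R^n$.

**Initialize:** Draw $V^{(0)}\sim\mathcal N(\xi,I)$.

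**Refinement:** For $j=1,\dots,k$:

1. Set $\phi^{(j)}=g_jV^{(j-1)}$. If this would violate (2), halt and declare $H_1$.
2. Observe $Y^{(j)}$ and set $V^{(j)}=c_jV^{(j-1)}+a_jY^{(j)}$.

**Output:** $V^{(k)}$.

Halting never causes a miss. For detection we may therefore ignore it, once it is shown to be unlikely under $H_0$. Write $h_j=\mu g_j$. Without halting, and given $\xi$, the vector $V^{(j)}$ is Gaussian with covariance $I+(\sigma_j-1)P$, where

$$\sigma_0=1,\qquad \sigma_j=(c_j+a_jh_j)^2\sigma_{j-1}+a_j^2.\tag{3}$$

Step $j$ multiplies its mean by $c_j+a_jh_j$ inside the signal subspace and by $c_j$ outside.

Any geometric sequence $\sigma_j=\sigma_1^j$ with $\sigma_1>1$ can be realized by taking

$$h_j^2=(\sigma_1-1)(1-1/\sigma_j),\qquad\text{so that}\qquad \sum_{j=1}^kh_j^2=k(\sigma_1-1)-1+1/\sigma_k.\tag{4}$$

Indeed, (3) is a quadratic form in $(c_j,a_j)$ with determinant $\sigma_{j-1}$, and (4) makes its trace $\sigma_j+\sigma_{j-1}/\sigma_j$. Its top eigenvalue is then $\sigma_j$, and we take $(c_j,a_j)$ to be the corresponding eigenvector.

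## V. Main Results

Define

$$\lambda=\mu^2+1,\qquad G_k=\Big(1+\frac\lambda k\Big)^k,\qquad G_\infty=e^{\lambda},\qquad K=\min\Big\{\frac{\sqrt n}{d},\frac{s}{d^2}\Big\}.$$

The first theorem says that detectability is decided by comparing $G_k$ with $K$.

**Theorem 5.1:** *Let $1\le d\le s\le n$ and $1\le k\le\infty$.*

*(i) If $G_k\ge\max\{K,1\}(\log n)^7$, then $R_k\to0$. This is achieved by Algorithm 1 without knowledge of $d$ or $s$.*

*(ii) If $G_k\le K/(\log n)^{17}$, then $R_k\to1$.*

Let $\mu_k$ be the infimum of the amplitudes for which $R_k\le1/2$. The cases $k=1$ and $k=\infty$ give, uniformly in $d$ and $s$,

$$\mu_\infty^2=\log(2+\mu_1^2)+O(\log\log n).\tag{5}$$

The theorem also gives a sharp boundary on the scale of [1]–[3]. Let $d=n^\alpha$, $s=n^{1-\beta}$ and $\mu=\sqrt{2r\log n}$, and suppose that

$$\rho=\tfrac12\min\{\tfrac12-\alpha,\ 1-\beta-2\alpha\}$$

is positive. Then $R_\infty\to0$ if $r>\rho$, and $R_\infty\to1$ if $r<\rho$. This boundary is attained whenever $k/\log n\to\infty$. With $k\sim c\log n$ rounds it rises to $\frac c2(e^{2\rho/c}-1)$. With a fixed number of rounds, $\mu_k^2=n^{2\rho/k+o(1)}$.

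For unrestricted subspaces the logarithmic factors can be removed and the risk computed. Let $\Phi$ be the standard normal distribution function.

**Theorem 5.2:** *Let $s=n$ and $(\log n)^4\le d=o(\sqrt n)$. For fixed $k$, and for $k=\infty$,*

$$R_k=2\,\Phi\Big(-\frac{d\,G_k}{\sqrt{8n}}\Big)+o(1).$$

*This risk is attained by Algorithm 1 with a threshold on $\|V^{(k)}\|^2$.*

With unlimited feedback, the whole transition thus takes place in a window $\mu^2=\log(\sqrt n/d)+O(1)$. Nonlinear processing, multiple looks per round and data-dependent division of the budget give no asymptotic improvement anywhere in that window.

The last theorem concerns estimation. It gives the cost of finding a direction that sends a prescribed fraction of its energy into the subspace.

**Theorem 5.3:** *Let $s=n$ and $\epsilon=d/n<q\le1/2$, and put*

$$\Lambda(q)=\int_\epsilon^q\frac{u-\epsilon}{u^2(1-u)^2}\,du.$$

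*For every $n$, a design that outputs a unit vector $\hat w$ with $\mathbb E\|P\hat w\|^2\ge q$ for all $P\in\mathcal P(d,n)$ requires $\mu^2\ge\Lambda(q)$. Conversely, let $q$ be fixed, $(\log n)^4\le d=o(n)$ and $\mu^2\ge\Lambda(q)+(\log n)^{-1/2}$. Then Algorithm 1 yields a unit vector with $\|P\hat w\|^2\to q$ in probability. In this regime*

$$\Lambda(q)=\log\frac nd-1+\log\frac q{1-q}+\frac q{1-q}+o(1).$$

## VI. Discussion and Conclusions

The exponential gain found in [1] is one case of the law (5). Energy that reaches the subspace yields information, information improves the aim of later looks, and the two compound. The converses show that the linear loop compounds as fast as possible.

For diagonal signals the error term in (5) dominates, and [4], [5] remain the sharper results there. The exponents $7$ and $17$ have not been optimized, and we do not know the exact risk for general $s$ or the exact cost of focusing beyond $q=1/2$. If the sign of $\mu$ is unknown, one can run the procedure twice on half the budget, as proposed in [1]. Whether this factor of two is necessary is open.

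## VII. Appendix

Put $\ell=\lceil\log n\rceil$. Except in the first part of Theorem 5.3, $n$ is taken large. "With high probability" means with probability tending to one, uniformly in the design and in $k$.

For $x\ge0$ let $f(x)\ge1$ solve $f-1-\log f=x$. Substitution shows that

$$1+x\le f(x)\le1+x+\sqrt{2x}\le2(1+x).\tag{6}$$

We use two standard tail bounds, from [15] and [16] respectively.

**Lemma 7.1:** *If $P$ is a uniformly random rank-$d$ projector on $\mathbb R^s$ and $w$ is fixed, then*
$$\Pr\big(\|Pw\|^2>\tfrac ds f(x)\|w\|^2\big)\le e^{-dx/2}.$$

**Lemma 7.2:** *If $N$ is a continuous local martingale with $N_0=0$, then for $\delta,u>0$,*
$$\Pr\big(N_t>\tfrac\delta2\langle N\rangle_t+u/\delta\text{ for some }t\big)\le e^{-u}.$$

All three converses use the following setting. Draw a uniformly random set $S$ of $s$ coordinates, and then a uniformly random rank-$d$ projector $P$ on $\mathbb R^S$. Write $w_S$ for the restriction of a vector $w$ to $S$.

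We embed the looks in continuous time. A look $\phi$ is replaced by an interval of length $\mu^2\|\phi\|^2$, during which we observe a Brownian motion $Y_t$ in $\mathbb R^n$ with drift $P\theta_t$, where $\theta_t=\phi/\|\phi\|$. The increment divided by $\mu\|\phi\|$ has the law (1), so no information is lost. We may assume that the budget is exhausted, so the total time is $T=n\mu^2$.

Let $\mathcal F_t$ be generated by the path and the auxiliary randomness. The rounds end at times $T_1\le\dots\le T_k=T$, and $T_0=0$. Let $\underline t$ be the start of the round containing $t$. Each round is planned at its start, so $\underline t$ is a stopping time and $\theta_t$ is $\mathcal F_{\underline t}$-measurable.

We allow the drift to be switched off at a stopping time $\tau=\tau(P)$; the true model has $\tau=\infty$. The received energy and the likelihood ratio are

$$A_t=\int_0^{t\wedge\tau}\|P\theta_u\|^2du,\qquad L_t=\exp\Big(\int_0^{t\wedge\tau}\langle P\theta_u,dY_u\rangle-\frac{A_t}2\Big).$$

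Under $\mathbb P_0$, $Y$ is a standard Brownian motion independent of $(S,P)$. The joint law under the alternative is $\mathbb P_1=L_T\,\mathbb P_0$.

### A. Proof of Theorem 5.1

*Part (i).* If $k=\infty$, use $n$ rounds, noting that $G_n\ge(1-o(1))\min\{G_\infty,n\}$. Take

$$g_j^2=\frac{1-3/\ell}k,\qquad h=\mu g_j,\qquad (c_j,a_j)=\frac{(1,h)}{\sqrt{1+h^2}},\qquad D=(1+h^2)^k.$$

Then $\sigma_k\ge D$ by (3). Bernoulli's inequality gives $D\ge(G_k/e)^{1-3/\ell}\ge c\max\{K,1\}\ell^7$ for an absolute constant $c>0$.

Following the idea of precision sampling [14], use the seed $\xi_i=\eta_i/(\ell^2\sqrt{u_i})$, where the $\eta_i$ are standard normal, the $u_i$ are standard exponential, and all are independent. With probability at least $1-1/n$ every $u_i$ exceeds $n^{-2}$. Also $\mathbb E[u_i^{-1};u_i>n^{-2}]\le2\ell+1$. Hence $\|\xi\|^2\le n/\ell^2$ with high probability.

Under $H_0$, each $V^{(j)}$ is a standard Gaussian vector plus a vector of norm at most $\|\xi\|$. Any weighted average of $\chi^2_n$ variables has standard deviation at most $\sqrt{2n}$. So with high probability the total energy is at most

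$$(1-3/\ell)\big[(1+1/\ell)(n+n^{2/3})+(1+\ell)n/\ell^2\big]\le n,$$

and the algorithm does not halt.

Let $W=V^{(k)}-D^{-1/2}\xi$. Declare $H_1$ if $\|W\|^2>n+\ell\sqrt n$ or $\max_iW_i^2>3\ell$. Under $H_0$, $W\sim\mathcal N(0,I)$, so the false alarm probability vanishes. Under $H_1$, $W$ is the sum of $(D^{1/2}-D^{-1/2})P\xi$ and an independent $\mathcal N(0,I+(\sigma_k-1)P)$ vector. In particular it is centered Gaussian given $u$.

Suppose $K=\sqrt n/d$. The variable $\|W\|^2$ stochastically dominates $\|Z\|^2+(D-1)\|PZ\|^2$ with $Z$ standard normal. Since $\|PZ\|^2\ge d/\ell$ with high probability, the first test succeeds.

Suppose $K=s/d^2$. The variable $\min_iu_i/P_{ii}^2$ is exponential with rate $\sum_iP_{ii}^2\ge d^2/s$. With high probability the minimizing index therefore satisfies

$$\operatorname{Var}(W_i\mid u)\ge\frac{D\,P_{ii}^2}{2\ell^4u_i}\ge\frac{D\,d^2}{2\ell^5s}\ge\frac{c\,\ell^2}2,$$

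and the second test succeeds. This proves (i).

*Part (ii).* We need two lemmas. The first limits the growth of the received energy in terms of the energy transmitted on $S$.

**Lemma 7.3:** *Let $T\le n^2$, $0<\delta\le1$ and $B\ge0$. Write $\theta_t=\theta'_t+\theta''_t$, where $\theta'_t$ is $\mathcal F_{\underline t}$-measurable and $\|\theta_t'\|\le1$. Define $x_0=30\ell/(\delta d)$ and, for $t>0$,*

$$x_t=x_0+\frac{4B}{\delta d}+y_t,\qquad y_t=\frac{(1+\delta)^2}s\int_0^tf(x_{\underline u})\|\theta'_{u,S}\|^2du.\tag{7}$$

*Outside an event of $\mathbb P_1$-probability $2n^{-4}$, the bound $\int_0^T\|P\theta''_t\|^2dt\le B$ implies*

$$\log L_t\le \frac d2x_t-6\ell\quad\text{and}\quad A_t\le d\,x_t\qquad\text{for all }t\le T.$$

*Proof:* For any stopping time $\nu\le T$ and any $\mathcal F_\nu$-measurable vector $w$,

$$\mathbb P_1\Big(\|Pw\|^2>\frac dsf(x_\nu)\|w_S\|^2,\ \ \log L_\nu\le\frac d2x_\nu-6\ell\Big)\le n^{-6}.\tag{8}$$

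To see this, pass to $\mathbb P_0$ and condition on $S$ and $\mathcal F_\nu$. Then $w$ and $x_\nu$ are fixed and $P$ is uniform. The event has probability at most $e^{-dx_\nu/2}$ by Lemma 7.1, and on it the density $L_\nu$ is at most $e^{dx_\nu/2-6\ell}$.

Let $\zeta$ be the infimum of the times at which the claimed bound on $\log L_t$ fails, or $T$ if there are none. Apply (8) with $\nu=\underline t$ and $w=\theta'_t$. The set of $t<\zeta$ with $\|P\theta'_t\|^2>\frac dsf(x_{\underline t})\|\theta'_{t,S}\|^2$ then has expected length at most $n^{-4}$. So its length is at most $1$, except with probability $n^{-4}$.

Under $\mathbb P_1$, $\log L_t-A_t/2$ is a martingale with quadratic variation $A_t$. By Lemma 7.2, except with probability $n^{-4}$, we have $\log L_t\le(1+\delta)A_t/2+4\ell/\delta$ for all $t$.

Off these two exceptional events, use $\|P\theta\|^2\le(1+\delta)\|P\theta'\|^2+(2/\delta)\|P\theta''\|^2$. For $0<t\le\zeta$ this gives

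$$A_t\le\frac{d\,y_t}{1+\delta}+2+\frac{2B}\delta\le d\,x_t,$$

and hence

$$\log L_t\le\frac d2y_t+2+\frac{2B+4\ell}\delta\le\frac d2x_t-6\ell-1.$$

The final bound also holds at $t=0$. Since $L$ is continuous and $x$ is nondecreasing, $\zeta=T$. ∎

The second lemma shows that a signal delivering little energy reveals neither its presence nor its support. For $|J|\le s$, let $\mathbb E^J$ denote integration over the prior conditioned on $J\subseteq S$, with the observed path held fixed.

**Lemma 7.4:** *Let $T\le n^2$ and $K\ge\ell^9$. Put $A_*=dK/\ell^8$ and $\kappa=10d\ell/s$. Set $\tau=0$ if $\max_iP_{ii}>\kappa$, and otherwise let $\tau$ be the first time that $A_t$ or $\log L_t$ reaches $A_*$. Then $L^J=\mathbb E^JL_T$ satisfies*

$$\mathbb E_0|L^\emptyset-1|\to0,\qquad \mathbb E_0\max_{|J|\le\ell^2}L^J\le3.$$

*Proof:* Let $p=\ell^3$ and $\gamma=1/(pA_*)$. Since $d\ell\le A_*=\min\{\sqrt n,s/d\}/\ell^8$,

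$$p\kappa\le\gamma,\qquad 41pA_*/n\le\gamma.\tag{9}$$

We control simultaneously, for all $J$, the discounted likelihood ratios

$$F^J_t=\mathbb E^J\big[L_te^{-\gamma(|J|+1)A_t}\big].$$

Fix $J$ and $t$. Write $F=F_t^J$ and $\omega=L_te^{-\gamma(|J|+1)A_t}\mathbf 1\{t<\tau\}$, so that $\omega\le e^{A_*}$. By Itô's formula and the stochastic Fubini theorem,

$$dF=\langle v,dY\rangle-\gamma(|J|+1)\,b\,dt,\qquad v=\mathbb E^J[\omega P\theta_t],\quad b=\mathbb E^J[\omega\|P\theta_t\|^2].$$

Let $z$ be a unit vector parallel to $v$. It depends on the path but not on $P$. As $\|v\|=\mathbb E^J[\omega\langle Pz,P\theta_t\rangle]$, the Cauchy–Schwarz inequality gives

$$\|v\|^2\le b\,\mathbb E^J[\omega\|Pz\|^2]\le2b\,\mathbb E^J\big[\omega\|Pz_J\|^2+\omega\|Pz_{J^c}\|^2\big].$$

Where $\omega>0$ we have $\|Pz_J\|^2\le\sum_{i\in J}P_{ii}\le\kappa|J|$. For the other term, Lemma 7.1 with $x=4A_*/d$ and (6) show that

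$$\|Pz_{J^c}\|^2\le\frac{10A_*}s\sum_{i\in S\setminus J}z_i^2$$

outside a set of conditional prior probability $e^{-2A_*}$. Moreover, for $i\notin J$ and $|J|<s$,

$$\mathbb E^J[\omega\mathbf 1\{i\in S\}]\le\frac sne^{\gamma A_*}F_t^{J\cup\{i\}}\le\frac{2s}nF_t^{J\cup\{i\}}.$$

Let $F^+$ be the maximum of $1$ and the numbers $F_t^{J\cup\{i\}}$ for $i\notin J$, with $F^+=1$ if $|J|=s$. Since $2e^{-A_*}\le A_*/n$, we obtain

$$\|v\|^2\le b\Big(2\kappa|J|F+\frac{41A_*}nF^+\Big).\tag{10}$$

Under $\mathbb P_0$ the drift of $F^p$ is

$$pF^{p-2}\Big[\frac{p-1}2\|v\|^2-\gamma(|J|+1)\,bF\Big].$$

If $F^+\le2F$, this is nonpositive by (9) and (10). Otherwise, since $\|v\|\le F$, it is at most $p^2F^p\le p^22^{-p}(F^+)^p$. The bounded function $m(t)=\max\{1,\max_J\mathbb E_0(F_t^J)^p\}$ therefore satisfies

$$m(t)\le1+p^22^{-p}(n+1)\int_0^tm(u)\,du.$$

Gronwall's inequality gives $m(T)\le2$. Removing the discount yields $\mathbb E_0(L^J)^p\le2e^{|J|+1}$.

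Thus $L^\emptyset$ has mean one and second moment at most $(2e)^{2/p}\to1$, which is the first claim. Summing $p$th moments over $J$ bounds the expected maximum by $\big(2e^{\ell^2+1}(n+1)^{\ell^2}\big)^{1/p}\le e+o(1)$, which is the second. ∎

We now prove (ii). Since $G_k$ increases with $k$, it suffices to treat finite $k$ uniformly. The hypothesis gives $\lambda\le G_k\le\sqrt n$ and $K\ge\ell^9$, so both lemmas apply. Take $\tau$ from Lemma 7.4. The observations in this stopped model are within $o(1)$ of the null in total variation. The stopped and true joint laws agree on $\{\tau>T\}$. It remains to show that $\mathbb P_1(\tau>T)\to1$.

First, Lemma 7.1 with $x=4\ell/d$ and a union bound give $\max_iP_{ii}\le\kappa$ with probability at least $1-1/n$.

Next we bound the energy transmitted on $S$. Let $\delta=1/\ell$, $t_i=\int_0^T\theta_{t,i}^2dt$ and $t_*=\lambda s/\ell^3$. Note that $\sum_it_i\le\lambda n$. Let $\theta'_t$ be the restriction of $\theta_t$ to the coordinates with $\int_0^t\theta_{u,i}^2du<t_*$. Then

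$$C:=\frac1s\int_0^T\|\theta'_{t,S}\|^2dt=\frac1s\sum_{i\in S}\min\{t_i,t_*\}.$$

For nonnegative $\mathcal F_T$-measurable variables $U_J$ indexed by sets with $|J|\le\ell^2$, Lemma 7.4 gives

$$\mathbb E_1\sum_JU_J\mathbf 1\{J\subseteq S\}=\mathbb E_0\sum_JU_J\Pr(J\subseteq S)L^J\le3\sup\sum_JU_J\Big(\frac sn\Big)^{|J|},\tag{11}$$

where the supremum is over paths.

Expanding the power, (11) implies $\mathbb E_1C^{\ell^2}\le3\sup\mathbb EX^{\ell^2}$. Here $X=\sum_i\chi_i\min\{t_i,t_*\}/s$, the $t_i$ are held fixed, and the $\chi_i$ are independent Bernoulli$(s/n)$ variables. Expanding one factor of $X^j$ gives $\mathbb EX^j\le\lambda\,\mathbb E(X+\lambda/\ell^3)^{j-1}$. By induction and Minkowski's inequality, $(\mathbb EX^j)^{1/j}\le\lambda(1+j/\ell^3)$. Markov's inequality now yields

$$\mathbb P_1\big(C>(1+\delta)^2\lambda\big)\le3(1+\delta)^{-\ell^2}\to0.$$

Applied to singletons, (11) gives $\mathbb E_1\sum_{i\in S}t_i\le3\lambda s$. So with high probability $\sum_{i\in S}t_i\le\lambda s\ell$, and then at most $\ell^4$ indices $i\in S$ have $t_i\ge t_*$. Only these indices contribute to $P\theta''$. By the Cauchy–Schwarz inequality,

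$$\int_0^T\|P\theta''_t\|^2dt\le\kappa\ell^4\cdot\lambda s\ell=10\lambda d\ell^6=:B.$$

Apply Lemma 7.3 with these $\delta$ and $B$, and work on the intersection of the preceding events. Discard rounds of zero length. By (6) and (7), $x_{T_1}\le41\lambda\ell^7$. For $t>0$ we have $x_t\ge8/\delta^2$, and hence $f(x_t)\le(1+\delta)x_t$. Each later round $j$ therefore multiplies $x$ by at most $1+(1+\delta)^3C_j$, where $C_j$ is its share of $C$. With $G_0=1$, the arithmetic-geometric mean and Bernoulli inequalities give

$$x_T\le41\lambda\ell^7\,G_{k-1}^{(1+\delta)^5}=O(\lambda\ell^7G_{k-1}),$$

where the last step uses $G_{k-1}\le\sqrt n$.

Now $G_{k-1}\le eG_k/(1+\lambda/k)$, so $\lambda G_{k-1}\le e\min\{\lambda,k\}G_k$. Also $2^{\min\{\lambda,k\}}\le G_k\le\sqrt n$, so $\min\{\lambda,k\}\le\ell$. It follows that

$$d\,x_T=O(d\ell^8G_k)=O(A_*/\ell).$$

By Lemma 7.3, with high probability neither $A_t$ nor $\log L_t$ reaches $A_*$. Hence $\tau>T$, as required. ∎

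### B. Proof of Theorem 5.2

Let $\Delta=dG_k/\sqrt{2n}$. Passing to subsequences, assume that $\Delta$ and $\lambda$ both converge in $[0,\infty]$.

*Achievability.* If $\lambda$ is bounded, then $\Delta\to0$ and the trivial bound $R_k\le1$ suffices. So let $\lambda\to\infty$, and use $n$ rounds if $k=\infty$. Take $\xi=0$ and the gains (4), with $\sigma_1$ chosen so that $\sum_jg_j^2=1-n^{-1/3}$. As before, halting under $H_0$ has vanishing probability. By (4),

$$\sigma_k=\Big(1+\frac{(1-n^{-1/3})\mu^2+1-1/\sigma_k}k\Big)^k\ge(1-o(1))\min\{G_k,n\}.$$

The statistic $\|V^{(k)}\|^2$ is distributed as $\|Z\|^2+(\sigma_k-1)\|PZ\|^2$. Under $H_1$, $\|PZ\|^2/d\to1$ in probability. By the central limit theorem, the threshold $n+d(\sigma_k-1)/2$ has risk at most $2\Phi(-\Delta/2)+o(1)$.

*Converse.* We may assume that $\Delta$ is bounded, so that $\lambda\le G_k\le\sqrt n$. Apply Lemma 7.3 to the true model with $\theta'=\theta$, $B=0$ and $\delta=\ell^{-2}$. Then $x_0\to0$, and $x_t$ is $\mathcal F_t$-measurable with derivative $(1+\delta)^2f(x_{\underline t})/n$. We claim that, uniformly over paths,

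$$d\,f(x_T)/\sqrt{2n}\le\Delta+o(1).\tag{12}$$

Let $k=\infty$, so that $\lambda\le\ell$. For any number of rounds, $1\le f(x_{\underline t})\le f(x_t)$ gives

$$\log f(x_T)+\frac1{f(x_T)}-1=\int_0^{x_T}\frac{dx}{f(x)}\le x_0+(1+\delta)^2\mu^2=\mu^2+o(1).$$

This proves (12) in that case.

For fixed $k$, round $j$ multiplies $1+x$ by $1+\lambda_jf(x)/(1+x)$. Here $x$ is evaluated at the start of the round and $\lambda_j=(1+\delta)^2(T_j-T_{j-1})/n$. By (6), the ratio $f(x)/(1+x)$ is at most $2$, and tends to $1$ both as $x\to0$ and as $x\to\infty$. If $\lambda$ is bounded, so is $f(x_T)$, and (12) is immediate. If $\lambda\to\infty$, paths with $\lambda_1<\sqrt\lambda$ have $f(x_T)=O(\lambda^{k-1/2})=o(G_k)$. On the remaining paths $x_{T_1}\ge\sqrt\lambda$, so

$$f(x_T)\le(1+o(1))\prod_j(1+\lambda_j)\le(1+o(1))G_k.$$

This completes the proof of (12).

Let $M_t=\mathbb E_1[P\mid\mathcal F_t]$, and let $\bar L_t$ be the prior average of $L_t$. Then $d\bar L_t=\bar L_t\langle M_t\theta_t,dY_t\rangle$. So $\log\bar L$ has quadratic variation

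$$Q_t=\int_0^t\|M_u\theta_u\|^2du\le\int_0^t\|M_u\|\,\langle\theta_u,M_u\theta_u\rangle\,du.$$

Combine Lemma 7.3 with (8), first for $\nu=t$ and $w$ a top unit eigenvector of $M_t$, and then for $\nu=\underline t$ and $w=\theta_t$. With $\epsilon=d/n$, this gives

$$\mathbb E_1\big(\|M_t\|-\epsilon f(x_t)\big)_+\le3n^{-4},\qquad\mathbb E_1\big(\langle\theta_t,M_t\theta_t\rangle-\epsilon f(x_{\underline t})\big)_+\le3n^{-4}.$$

Both factors in the bound on $Q_t$ lie in $[0,1]$. Therefore, up to an error of $\mathbb P_1$-mean at most $6n^{-2}$, $Q_T$ is bounded by

$$\epsilon^2\int_0^Tf(x_t)f(x_{\underline t})\,dt\le\frac{d^2}n\int_0^{x_T}f(x)\,dx=\frac{d^2(f(x_T)-1)^2}{2n}\le\Delta^2+o(1).$$

Fix $\Delta'>\lim\Delta$. Let $\nu$ be the first time that $Q$ reaches $\Delta'^2$, or $T$ if it does not. Under $\mathbb P_0$, the Dambis–Dubins–Schwarz theorem [16] represents $\bar L_\nu$ as the exponential martingale of a Brownian motion, stopped no later than time $\Delta'^2$. By convexity and optional stopping, with $\eta$ standard normal,

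$$\mathbb E_0(\bar L_\nu-1)_+\le\mathbb E\big(e^{\Delta'\eta-\Delta'^2/2}-1\big)_+=1-2\Phi(-\Delta'/2).$$

Since $\mathbb P_1(Q_T<\Delta'^2)\to1$, every rejection event $\mathcal R$ satisfies

$$\mathbb P_1(\mathcal R)\le\mathbb E_0[\bar L_\nu;\mathcal R]+o(1)\le\mathbb P_0(\mathcal R)+1-2\Phi(-\Delta'/2)+o(1).$$

Letting $\Delta'$ decrease to $\lim\Delta$ finishes the proof. ∎

### C. Proof of Theorem 5.3

*Converse.* Let $\mathcal I_t$ be the mutual information between $P$ and $\mathcal F_t$. For $\epsilon\le u<1$ define the increasing function

$$H(u)=\frac n2\Big[\epsilon\log\frac\epsilon u+(1-\epsilon)\log\frac{1-\epsilon}{1-u}\Big].$$

For a fixed unit vector $w$, the variable $\|Pw\|^2$ is Beta$(d/2,(n-d)/2)$. Expanding in powers of $z\in[0,1)$ shows that

$$\mathbb E(1-z\|Pw\|^2)^{-n/2}=(1-z)^{-d/2}.$$

Now let $w$ be an $\mathcal F_t$-measurable unit vector with $\mathbb E_1\|Pw\|^2\ge u\ge\epsilon$. The variational formula for relative entropy and Jensen's inequality give

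$$\mathcal I_t\ge\frac d2\log(1-z)-\frac n2\log(1-zu).$$

Choosing $1-z=\epsilon(1-u)/(u(1-\epsilon))$ yields $\mathcal I_t\ge H(u)$. In particular $\mathcal I_T\ge H(q)$, and $q_t:=\mathbb E_1\|P\theta_t\|^2\le H^{-1}(\mathcal I_t)$.

For the Gaussian channel with feedback, $\mathcal I_t=\frac12\int_0^t\mathbb E_1\|(P-M_u)\theta_u\|^2du$ [17]. Hence, for almost every $t$,

$$\frac{d\mathcal I_t}{dt}=\frac12\big(q_t-\mathbb E_1\|M_t\theta_t\|^2\big)\le\frac12q_t(1-q_t).$$

While $\mathcal I_t\le H(q)$, the right side is at most $u(1-u)/2$ with $u=H^{-1}(\mathcal I_t)$, because $u\le1/2$. Therefore

$$n\mu^2=T\ge\int_\epsilon^q\frac{2H'(u)}{u(1-u)}\,du=n\Lambda(q).$$

*Achievability.* Take $\xi=0$, $k=n$ and the gains (4) with $\sigma_k=q(1-\epsilon)/(\epsilon(1-q))$. Without halting, the expected total energy is

$$\frac n{\mu^2}\sum_jh_j^2(1-\epsilon+\epsilon\sigma_{j-1}).$$

The sum is a Riemann approximation in $\log\sigma$, with mesh $O(\ell/n)$ and a bounded Lipschitz integrand. It differs by $O(\ell^2/n)$ from

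$$\int_1^{\sigma_k}\Big(1-\frac1\sigma\Big)(1-\epsilon+\epsilon\sigma)\frac{d\sigma}\sigma=\Lambda(q),$$

where the equality follows from the substitution $u=\epsilon\sigma/(1-\epsilon+\epsilon\sigma)$. Evaluating this integral gives the stated expansion of $\Lambda(q)$.

The expected energy thus falls short of $n$ by a fraction of order at least $\ell^{-3/2}$. Each $\|V^{(j)}\|^2$, and hence the total energy, has relative standard deviation $O(d^{-1/2})=O(\ell^{-2})$. So halting has vanishing probability. Finally, for $\hat w=V^{(k)}/\|V^{(k)}\|$, the variable $\|P\hat w\|^2$ is distributed as $\sigma_k\chi_d^2/(\sigma_k\chi_d^2+\chi^2_{n-d})$, which tends to $q$ in probability. ∎
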